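# Sharp Regret and Stopping Time for Expected Improvement over the Best-Observed Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is a standard rule for choosing evaluations in Bayesian optimization. Its simplest form uses the best noisy observation $y^{\max}$ as the incumbent and stops when the acquisition value falls below a threshold $\kappa$. For this algorithm, Nguyen et al. (2017) stated a cumulative regret bound of order $\sqrt{T\gamma_T(\beta_T+\log(1/\kappa))}$, where $\gamma_T$ is the maximum information gain and $\beta_T$ has order $\gamma_T\log^3T$. Their proof uses an invalid variance inequality. We prove the bound $O(\sqrt{T\gamma_T\log(e/\kappa)})$, with no $\beta_T$, for every continuous kernel, and show that it is tight in general. We then find the exact asymptotics of the regret and of the stopping time, including leading constants, for squared exponential and Matérn kernels. With the squared exponential kernel and well-specified Gaussian noise, the total regret at stopping is almost surely asymptotic to $\bar r\,L(\log L)^{d-1}/(d!\,(\log\log L)^d)$. Here $L=\log(e/\kappa)$ and $\bar r$ is the mean optimality gap under the arcsine distribution. Without stopping, the average regret converges to $\bar r$. This answers negatively the question of whether noisy EI over $y^{\max}$ is a no-regret algorithm.

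## 1. Introduction

Tuning a learning algorithm or an engineering design often means maximizing an unknown function whose evaluations are costly and noisy. Bayesian optimization (BO) fits a Gaussian process (GP) to the evaluations made so far and chooses the next one by maximizing an acquisition function.

Expected improvement (Mockus et al., 1978; Jones et al., 1998) scores a point by its expected gain over an *incumbent*. The cheapest incumbent is the best-observed value $y^{\max}$, and a natural time to stop is when no point scores at least $\kappa$. Nguyen et al. (2017) analyzed this combination. Their analysis leaves three gaps. One step of the proof is invalid. The bound contains a confidence width $\beta_T$, which makes it superlinear for rough kernels. Finally, it does not say when the algorithm stops, although the bound applies only up to that time.

We address these gaps without changing the algorithm.

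- **A regret bound without $\beta_T$ (Theorem 2).** The bound holds for every continuous kernel and stays finite as $\kappa\to0$. For smooth kernels it is uniform in the noise level, down to zero noise. At a fixed positive noise level we also bound the stopping time, and hence the regret of the whole run.
- **Exact asymptotics (Theorem 3).** On the cube, the evaluated points have an explicit limiting distribution. This gives the limit of $R_T/T$, which is positive for every nonconstant objective. We also find the stopping time and the total regret up to a factor $1+o(1)$.

## 2. Bayesian Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k$ be a continuous kernel with $k(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H_k$. The objective $f$ has a maximizer $x^*$, and we write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. Round $t$ returns $y_t=f(x_t)+\varepsilon_t$. The cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

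The surrogate is a centered GP with noise parameter $\sigma^2>0$. In the usual notation its predictive mean and variance are
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=1-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(x).$$
We use their standard variational descriptions. Put $k_x=k(\cdot,x)$ and
$$V_t=I+\sigma^{-2}\sum_{i\le t}k_{x_i}\otimes k_{x_i},\qquad \|g\|_t^2=\langle g,V_tg\rangle=\|g\|_k^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2 .$$
Then $\mu_t$ minimizes $J_t(g)=\|g\|_k^2+\sigma^{-2}\sum_{i\le t}(y_i-g(x_i))^2$ over $\mathcal H_k$, and
$$\sigma_t^2(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_t^2}\ \ge\ \frac1{1+t/\sigma^2}.\tag{1}$$
The inequality comes from $g=k_x$. Note that $\sigma_t(x)$ is nonincreasing in $t$.

## 3. Expected Improvement for Bayesian Optimization

Let $\xi_t=\max_{i\le t}y_i$ be the incumbent. Let $\tau(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal c.d.f. and p.d.f. The acquisition function is
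$$\alpha_t(x)=\sigma_{t-1}(x)\,\tau(-z_t(x)),\qquad z_t(x)=\frac{\xi_{t-1}-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.$$
We abbreviate $s_t=\sigma_{t-1}(x_t)$ and $z_t=z_t(x_t)$.

> **Algorithm 1.** EI over the best-observed value with threshold $\kappa\in[0,1)$.
> 1. Evaluate $n_0\ge1$ fixed initial points.
> 2. For $t>n_0$, choose $x_t\in\arg\max_x\alpha_t(x)$, breaking ties by a measurable rule of the data.
> 3. If $\alpha_t(x_t)<\kappa$, stop. Otherwise observe $y_t$ and return to step 2.

The function $\tau$ is increasing and satisfies $z\le\tau(z)\le z_++1$. For $z\ge0$,
$$\tau(-z)=\phi(z)\int_0^\infty u\,e^{-zu-u^2/2}\,du.\tag{2}$$
The integral is decreasing in $z$, at most $1$, and of order $(1+z)^{-2}$.

**Lemma 1.** *For $t>n_0$ and every $x\in\mathcal X$,*
$$(z_t)_+^2\le z_t(x)_+^2+\log\big(1+s_t^2/\sigma_{t-1}^2(x)\big).$$
*If $\alpha_t(x_t)\ge\kappa$, then also $(z_t)_+^2\le2\log(1/\kappa)$.*

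**Proof.** Put $z=z_t(x)_+$. We may assume $z_t>z$. By (2),
$$\sigma_{t-1}(x)\tau(-z)\le\alpha_t(x)\le s_t\tau(-z_t)\le s_t\tau(-z)\,e^{-(z_t^2-z^2)/2},$$
which gives the first claim. The second is essentially Lemma 8 of Nguyen et al. (2017). It follows from $\alpha_t(x_t)\le\phi(z_t)$ for $z_t\ge0$. ∎

### 3.1. Existing Convergence Analysis for Expected Improvement

Bull (2011) obtained simple regret rates for noise-free EI. Ryzhov (2016) found the asymptotic sampling ratios of EI with a posterior-mean incumbent on finitely many independent alternatives. Wang and de Freitas (2014), Tran-The et al. (2022) and Hu et al. (2022) treat noise, using model-based incumbents and modified forms of EI.

For Algorithm 1, the proof of Theorem 4 of Nguyen et al. (2017) ends with
$$R_T\le\sqrt{\frac{2T\gamma_T}{\log(1+\sigma^{-2})}}\left[\sqrt{3\Big(\beta_T+1+\log\frac1{2\pi\kappa^2}\Big)}+\sqrt{\beta_T}\right],\tag{3}$$
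where $\beta_T=2\|f\|_k^2+300\gamma_T\log^3(T/\delta)$. The proof applies the bound $\sum_t\sigma_{t-1}^2(x)=O(\gamma_T)$, their Lemma 7, at $x=x^*$. This bound holds along the evaluated points but can fail at a fixed point. Section 5.3 gives an instance where both it and (3) fail.

The closest later results are these. For $f$ drawn from the GP, Wang et al. (2025) prove sublinear regret for two posterior-mean incumbents. For $y^{\max}$ they prove an alternative: either the cumulative regret is sublinear or a noisy simple regret converges quickly. They leave open whether the algorithm is no-regret. With exact observations and $\sigma>0$, Wang et al. (2026) prove $R_T=O(\sqrt{T\gamma_T\log T})$. With exact observations and $\sigma=0$, Liu (2026) gives an objective on which EI has linear regret.

### 3.2. Stopping Criteria for Expected Improvement

The threshold does not affect which points are chosen, so we consider a single infinite run and define
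$$T_\kappa=\sup\{T\ge n_0:\ \alpha_t(x_t)\ge\kappa\text{ for all }n_0<t\le T\},\qquad L=\log(e/\kappa).$$
Algorithm 1 makes $T_\kappa$ evaluations, and $\kappa=0$ means that it never stops. Nguyen et al. (2017) test the threshold one round later, which adds one evaluation and changes none of our conclusions.

## 4. Convergence Rate for EI over the Best-Observed Value with Stopping Condition

**Definition.** The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}\mathbf K_T)$.

Every sequence of points satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)
$$\log\det V_T=\sum_{t\le T}\log(1+s_t^2/\sigma^2)\le2\gamma_T,\qquad \sum_{t\le T}s_t^2\le\frac{2\gamma_T}{\log(1+\sigma^{-2})}.\tag{4}$$
For the squared exponential (SE) kernel, $\gamma_T=O(\log^{d+1}T)$ by the same paper. For the Matérn kernel of smoothness $\nu$, $\gamma_T=O(T^{d/(2\nu+d)})$. See Janz et al. (2026) for sharp rates; Appendix A.2 includes a proof of this upper bound.

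**Assumption A.** We have $\|f\|_k\le B$ with $B>0$. For some $\rho\in[0,\bar\rho]$ and $\lambda\in(0,1]$, conditionally on the past,
$$\mathbb E_{t-1}e^{\eta\varepsilon_t}\le e^{\eta^2\rho^2/2}\quad(\eta\in\mathbb R),\qquad \mathbb E_{t-1}\varepsilon_t^2\ge\lambda\rho^2 .$$

This covers the $\mathcal N(0,\sigma^2)$ noise of Nguyen et al. (2017), every centered i.i.d. sub-Gaussian noise, and zero noise. It excludes noise whose variance dies out during the run.

**Theorem 2.** *Let Assumption A hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\kappa\in[0,1)$ and all integers $1\le T\le T_\kappa$,*
$$R_T\le C\sqrt{T\gamma_T\Lambda},\qquad \Lambda=\min\big\{\log(e/\kappa),\ \log(e+\gamma_T)+\rho^2T\log(eT)\big\},\tag{5}$$
*and*
$$\rho^2T\le C\gamma_T\log(e/\kappa).\tag{6}$$
*The constant $C$ depends only on $B,\sigma,\bar\rho,\lambda,n_0,\delta$, the sequence $(\gamma_t)$, and $\rho$. It does not depend on $\rho$ if $\gamma_t^2\log t=O(t)$, which holds for the SE kernel and for Matérn kernels with $\nu>d/2$.*

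Thus $\beta_T$ disappears from (3). At $\rho=0$, (5) also replaces the factor $\sqrt{\log T}$ of Wang et al. (2026) by $\sqrt{\log(e+\gamma_T)}$, which is $O(\sqrt{\log\log T})$ for the SE kernel. For fixed $\rho>0$, (6) bounds the whole run:
$$R_{T_\kappa}\le2BT_\kappa=\begin{cases}O\big(L\log^{d+1}(eL)\big)&\text{SE},\\ O\big(L^{1+d/(2\nu)}\big)&\text{Matérn, any }\nu>0.\end{cases}$$
In particular, one cannot let $T\to\infty$ in (3) or (5) while holding $\kappa$ and $\rho>0$ fixed. The next theorem says exactly what happens in long runs.

Let $\mathcal X=[0,1]^d$. We write the Matérn kernel as
$$k(x,x')=(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-x')}d\omega,\qquad S(\omega)=S_0(\theta^2+|\omega|^2)^{-\nu-d/2},$$
and define
$$N(t)=\frac1{d!}\Big(\frac{\log t}{\log\log t}\Big)^d,\qquad K=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\nu+d}/S_0}.$$
Each kernel has a reference distribution $\Pi$ and an exponent $p$:

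| Kernel | $\Pi$ | $p$ |
|---|---|---|
| SE | product arcsine, with density $\prod_i\big(\pi\sqrt{x^{(i)}(1-x^{(i)})}\big)^{-1}$ | $2$ |
| Matérn | uniform | $2+d/\nu$ |

**Theorem 3.** *Let $\mathcal X=[0,1]^d$ and assume one of the following.*

- *(F) The kernel is SE, or Matérn with $\nu>d/2$. The objective lies in $\mathcal H_k$. The noise is i.i.d., centered, sub-Gaussian and of positive variance.*
- *(G) The kernel is SE, or Matérn with any $\nu>0$. The objective is a continuous sample of $GP(0,k)$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$.*

*Let $a=\operatorname{ess\,sup}\varepsilon_1\in(0,\infty]$, $w=1+\Delta/a$ and $M=\int w^{-p}d\Pi$, with $w=1$ if $a=\infty$. Then the following hold almost surely.*

*(i) The measures $T^{-1}\sum_{t\le T}\delta_{x_t}$ converge weakly to $w^{-p}\Pi/M$. Hence*
$$\lim_{T\to\infty}\frac{R_T}T=\lim_{\kappa\downarrow0}\frac{R_{T_\kappa}}{T_\kappa}=\bar r:=\frac1M\int\Delta\,w^{-p}\,d\Pi,$$
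*and $\bar r>0$ unless $f$ is constant.*

*(ii) Put $H=2L/a^2$ if $a<\infty$, and $H=2L/(p\rho^2\log L)$ if the noise is $\mathcal N(0,\rho^2)$. In these two cases, as $\kappa\downarrow0$,*
$$T_\kappa\sim\begin{cases}\sigma^2M\,H\,N(H)&\text{SE},\\ \sigma^2M\,(KH)^{p/2}&\text{Matérn}.\end{cases}$$

Here $\sim$ means that the ratio tends to one. The range $\nu>d/2$ in (F) is the range in which the known bound on $\gamma_T$ makes (3) sublinear in $T$.

### 4.1. Prediction Errors and the Incumbent

In Sections 4.1 and 4.2, $C$ denotes constants as in Theorem 2 that do not depend on $\rho$. Define
$$e_t=\mu_{t-1}(x_t)-f(x_t),\qquad u_t=\xi_{t-1}-f(x_t)=s_tz_t+e_t,\qquad W_t=\|\mu_t-f\|_t^2.$$
By (1),
$$|\mu_t(x)-f(x)|\le\sqrt{W_t}\,\sigma_t(x).\tag{7}$$

Bounding each $e_t$ by (7) would introduce $\beta_T$, so we bound their sum of squares directly. The recursion used for this is familiar from linear bandits and online ridge regression (Dani et al., 2008; Zhdanov and Kalnishkan, 2013).

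**Lemma 4.** *With probability at least $1-\delta/2$, for all $T\ge1$,*
$$W_T+\sum_{t\le T}e_t^2\le C(1+\rho^2\gamma_T).$$

**Proof.** Since $J_t(g)=J_t(\mu_t)+\|g-\mu_t\|_t^2$, we have $W_t=J_t(f)-J_t(\mu_t)$. Minimizing $J_{t-1}(g)+\sigma^{-2}(y_t-g(x_t))^2$ with the help of (1) gives
$$J_t(\mu_t)-J_{t-1}(\mu_{t-1})=\frac{(\varepsilon_t-e_t)^2}{\sigma^2+s_t^2}.$$
Therefore
$$W_t-W_{t-1}=\frac{\varepsilon_t^2}{\sigma^2}-\frac{(\varepsilon_t-e_t)^2}{\sigma^2+s_t^2}\le\frac{s_t^2\varepsilon_t^2}{\sigma^4}+\frac{2\varepsilon_te_t-e_t^2}{\sigma^2+s_t^2}.$$
As $W_0\le B^2$, summing proves the claim for $\rho=0$. For $\rho>0$, both
$$\exp\Big(\frac{\sigma^2}{4\rho^2}\sum_{t\le T}\frac{2\varepsilon_te_t-e_t^2/2}{\sigma^2+s_t^2}\Big)\quad\text{and}\quad\exp\Big(\sum_{t\le T}s_t^2\Big(\frac{\varepsilon_t^2}{4\rho^2}-\frac12\Big)\Big)$$
are supermartingales. For the first, apply the sub-Gaussian condition. For the second, use its consequence $\mathbb E_{t-1}e^{\eta\varepsilon_t^2/(2\rho^2)}\le(1-\eta)^{-1/2}\le e^\eta$ with $\eta=s_t^2/2\le1/2$.

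By Ville's inequality, with probability at least $1-\delta/2$ neither process ever exceeds $4/\delta$. Summing the recursion on this event gives
$$W_T+\frac12\sum_{t\le T}\frac{e_t^2}{\sigma^2+s_t^2}\le B^2+C\rho^2\Big(1+\sum_{t\le T}s_t^2\Big),$$
and (4) completes the proof. ∎

The next lemma says that, in most rounds, the incumbent exceeds $f(x_t)$ by a fixed fraction of the noise level. Otherwise new records would accumulate too quickly.

**Lemma 5.** *Let $c_0=\lambda^{3/2}/16$ and $m_t=(c_0\rho-u_t)_+$ for $t\ge2$. With probability at least $1-\delta/2$, for all $T\ge1$,*
$$\max_{t\le T}|\varepsilon_t|\le C\rho\sqrt{\log(eT)},\qquad\sum_{t=2}^Tm_t\le C\sqrt{\log(eT)}.$$

**Proof.** The first bound holds with probability at least $1-\delta/4$ by a union bound.

Let $I_t=\mathbf 1\{\varepsilon_t\ge c_0\rho\}$. We claim that $\mathbb E_{t-1}I_t\ge c_0^2$. This is trivial for $\rho=0$. Otherwise $X=\varepsilon_t/\rho$ is conditionally centered, with $\lambda\le\mathbb E_{t-1}X^2\le1$ and $\mathbb E_{t-1}X^4\le16$. Hölder's inequality gives $\mathbb E_{t-1}X_+=\frac12\mathbb E_{t-1}|X|\ge2c_0$, and the Paley–Zygmund inequality proves the claim.

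The variable $m_t$ is predictable and at most $\bar m=\bar\rho+2B+|\varepsilon_1|$. Moreover,
$$\xi_t-\xi_{t-1}=(\varepsilon_t-u_t)_+\ge m_tI_t.$$
For $\eta\in[0,1]$ we have $\mathbb E_{t-1}e^{-\eta I_t}\le e^{-c_0^2\eta/2}$. Hence $\exp\big(\sum_{t=2}^Tm_t(c_0^2/2-I_t)/\bar m\big)$ is a supermartingale. With probability at least $1-\delta/4$, for all $T$,
$$\frac{c_0^2}2\sum_{t=2}^Tm_t\le\xi_T-\xi_1+\bar m\log(4/\delta).$$
The first bound makes the right side at most $C\sqrt{\log(eT)}$. ∎

### 4.2. Proof of Theorem 2

We work on the events of Lemmas 4 and 5. Since $\gamma_T\ge\gamma_1>0$, the case $T\le n_0$ is absorbed in the constant. Below, sums and maxima run over $n_0<t\le T$. Put $Z_T^2=1+T^{-1}\sum(z_t)_+^2$.

*Step 1: regret relative to the incumbent.* By (4), Lemmas 4 and 5, and Cauchy–Schwarz,
$$\sum(s_t+|e_t|+m_t)\le C\sqrt{T\gamma_T},\qquad\sum u_t\le CZ_T\sqrt{T\gamma_T}.\tag{8}$$
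Summing $c_0\rho\le u_t+m_t$ now yields, for every $T$,
$$\rho^2T\le CZ_T^2\gamma_T.\tag{9}$$

*Step 2: the size of $Z_T$.* If $T\le T_\kappa$, Lemma 1 gives $Z_T^2\le2L$. With (9), this proves (6).

Next apply Lemma 1 at $x^*$. By (1), Jensen's inequality and (4), the average of its logarithmic term is at most
$$T^{-1}\sum\log(1+CTs_t^2)\le\log(1+C\gamma_T).$$
Using (7) to bound $z_t(x^*)$, we obtain for every $T$
$$Z_T^2\le C\log(e+\gamma_T)+\max\Big(\frac{(\xi_{t-1}-f^*)_+}{\sigma_{t-1}(x^*)}+\sqrt{W_{t-1}}\Big)^2.\tag{10}$$
The fraction is at most $C\rho\sqrt{T\log(eT)}$ by (1) and Lemma 5. Also $W_{t-1}\le C(1+\rho^2T)$, since $\gamma_T\le CT$. Hence $Z_T^2\le C\Lambda$ for $T\le T_\kappa$.

For $\rho>0$, (9) gives $R_T\le2BT\le C\rho^{-1}Z_T\sqrt{T\gamma_T}$. This proves (5) for every kernel, with a constant depending on $\rho$. It remains to prove (5), with a constant free of $\rho$, when $\rho=0$ or $\gamma_t^2\log t=O(t)$.

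*Step 3: the confidence width is bounded while the incumbent is below $f^*$.* Put $D_t=(f^*-\xi_{t-1})_+$. This sequence is nonincreasing and $\Delta(x_t)\le u_t+D_t$. By (8), it suffices to show $\sum D_t\le C\sqrt{T\gamma_T}$.

Let $n\in(n_0,T]$ be the last index with $D_n>0$; if there is none, we are done. We claim that $\rho^2\gamma_n\le C$. This is trivial for $\rho=0$, so assume $\gamma_t^2\log t=O(t)$. At horizon $n$, the fraction in (10) vanishes. Thus (9), (10) and Lemma 4 give
$$\rho^2n\le C_1\big(\rho^2\gamma_n^2+\gamma_n\log(en)\big).$$
If $C_1\gamma_n^2>n/2$, then $n$ is bounded by a constant and the claim follows. Otherwise we absorb the first term into the left side and obtain
$$\rho^2\gamma_n\le2C_1\gamma_n^2\log(en)/n\le C.$$
By Lemma 4, there is therefore a constant $C_2$ with $W_{t-1}\le C_2^2$ for all $t\le n$.

*Step 4: summing $D_t$.* We use the argument of Bull (2011, Lemma 8). For $n_0<t\le n$, put $s=\sigma_{t-1}(x^*)$. By (7),
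$$\alpha_t(x^*)\ge s\,\tau(D_t/s-C_2)\ge\max\{D_t-C_2s,\ s\,\tau(-C_2)\}.$$
Hence $D_t\le(1+C_2/\tau(-C_2))\,\alpha_t(x^*)$. Finally,
$$\alpha_t(x^*)\le\alpha_t(x_t)\le(e_t-u_t)_++s_t\le|e_t|+m_t+s_t.$$
By (8), $\sum D_t\le C\sqrt{T\gamma_T}$. ∎

### 4.3. Proof of Theorem 3

We will show that EI eventually maximizes a weighted predictive variance, up to a factor tending to one. The following deterministic result, proved in Appendix A, describes all such sequences.

**Proposition 6.** *Let $k$ be an SE or Matérn kernel on $[0,1]^d$, and let $c$ be a positive continuous function. For a sequence $(x_t)$, put $v_t=\max_x\sigma_t^2(x)/(\sigma^2c(x))$, and suppose that*
$$s_{t+1}^2\sim\sigma^2c(x_{t+1})\,v_t.\tag{11}$$
*Then $t^{-1}\sum_{i\le t}\delta_{x_i}$ converges weakly to $c^{-p/2}\Pi/M$, where $M=\int c^{-p/2}d\Pi$. Moreover,*
$$\sigma^2v_t\sim\begin{cases}\sigma^2MN(t)/t&\text{SE},\\ K(\sigma^2M/t)^{2/p}&\text{Matérn}.\end{cases}$$

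In this proof, statements hold almost surely and constants may be random. Let $A=\lim_t\xi_t-f^*$, so that $A\le a$.

*Step 1: uniform estimates.* We show that $A>0$, that $\max_x\sigma_T^2(x)=O(\gamma_T\log T/T)$, and that
$$\xi_t-\mu_t(x)\sim(\xi_t-f^*)\,(1+\Delta(x)/A)\quad\text{uniformly in }x.\tag{12}$$

Consider (F). Letting $\delta\downarrow0$, the conclusions of Lemmas 4 and 5 and (8) hold with a finite random constant. For large $T$, choose $t\in(T/2,T]$ with $s_t+|e_t|+m_t\le C\sqrt{\gamma_T/T}$. Then $s_tz_t=u_t-e_t\ge c_0\rho/2$, so $z_t\ge C^{-1}\sqrt{T/\gamma_T}$.

For the kernels in (F), both $\log T$ and $W_{t-1}=O(\gamma_T)$ are $o(T/\gamma_T)$. Lemma 1, (1) and (7) therefore give, for every $x$,
$$\frac{\xi_{t-1}-f(x)}{\sigma_{t-1}(x)}\ge z_t(x)-\sqrt{W_{t-1}}\ge C^{-1}\sqrt{T/\gamma_T}.$$
Taking $x=x^*$ shows $A>0$. The numerator is $O(\sqrt{\log T})$, which gives the variance bound. By (7), $\|\mu_T-f\|_\infty=O(\gamma_T\sqrt{\log T/T})\to0$, and (12) follows.

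Consider (G). Here $\mu_t$ is the conditional mean of $f$ given the data. So $\|\mu_t\|_\infty$ is at most the conditional mean of the integrable variable $\|f\|_\infty$. The latter is a convergent martingale, so $\sup_t\|\mu_t\|_\infty<\infty$. Since $\xi_t\to\infty$, (12) holds with $A=\infty$.

By (4), choose $t\in(T/2,T]$ with $s_t^2\le C\gamma_T/T$. Then $z_t^2/\log T\to\infty$, and Lemma 1 gives $z_t(x)\ge(1-o(1))z_t$ for all $x$. By (12), $\sigma_{t-1}(x)\le(1+o(1))s_t$, which gives the variance bound.

*Step 2: reduction to Proposition 6.* Take $c=(1+\Delta/A)^2$. By (12),
$$\min_xz_{t+1}(x)^2\sim\frac{(\xi_t-f^*)^2}{\sigma^2v_t}.$$
By Step 1, this grows at least like a positive power of $t$, and all $z_{t+1}(x)$ are eventually positive. The logarithm in Lemma 1 is $O(\log t)$, so $z_{t+1}\sim\min_xz_{t+1}(x)$. In view of (12), this is (11). By (1) and (2), also
$$\log\frac1{\alpha_{t+1}(x_{t+1})}=\frac{z_{t+1}^2}2+O(\log z_{t+1}+\log t)\sim\frac{(\xi_t-f^*)^2}{2\sigma^2v_t}.\tag{13}$$

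*Step 3: $A=a$.* This is clear if $a=\infty$. Otherwise we are in case (F). The limit in Proposition 6 has full support, so every ball about $x^*$ is visited infinitely often. For any $a'<a$, the conditional Borel–Cantelli lemma shows that infinitely many of these visits have $\varepsilon_t>a'$. Shrinking the ball and letting $a'\uparrow a$ gives $A=a$.

Thus $c=w^2$, and Proposition 6 gives the limiting distribution. The values $\alpha_t(x_t)$ are positive and tend to zero by (13). So $T_\kappa$ is finite for $\kappa>0$ and tends to infinity as $\kappa\downarrow0$. Since $\Delta$ is continuous, (i) follows.

*Step 4: the stopping time.* At $T=T_\kappa$ we have $\alpha_T(x_T)\ge\kappa>\alpha_{T+1}(x_{T+1})$. If $a<\infty$, then $(\xi_T-f^*)^2\to a^2$. For Gaussian noise, $(\xi_T-f^*)^2\sim2\rho^2\log T$, because $f$ is bounded and $\max_{t\le T}\varepsilon_t\sim\rho\sqrt{2\log T}$.

In both cases the right side of (13) has the same asymptotics at consecutive indices, so
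$$L\sim\frac{(\xi_T-f^*)^2}{2\sigma^2v_T}.$$
Proposition 6 then gives $\log T\sim(p/2)\log L$, and therefore $\sigma^2v_T\sim1/H$. Inverting the formulas of Proposition 6 proves (ii). ∎

## 5. Examples

### 5.1. The Cost of the Stopping Criterion

Take the SE kernel on $[0,1]^d$, a nonconstant $f\in\mathcal H_k$, and $\mathcal N(0,\sigma^2)$ noise. Theorem 3 gives, almost surely,
$$T_\kappa\sim\frac{L(\log L)^{d-1}}{d!\,(\log\log L)^d},\qquad R_{T_\kappa}\sim\Big(f^*-\int f\,d\Pi\Big)T_\kappa.$$
To first order, the stopping time depends on neither the objective, the length scale nor the noise variance. The regret per evaluation equals that of independent sampling from the arcsine distribution. These are limits as $\kappa\downarrow0$, and we make no claim about their accuracy at a given threshold.

### 5.2. Tightness of Theorem 2

Take a Matérn kernel with $\nu>d/2$, bounded noise in case (F), and any nonconstant $f\in\mathcal H_k$. At $T=T_\kappa$, Theorem 3 gives $R_T\sim\bar rT$ and $L\asymp T^{2\nu/(2\nu+d)}$. Hence $\sqrt{T\gamma_TL}=O(T)$, and (5) is attained up to a constant. In particular, $\log(e/\kappa)$ cannot be replaced by a function of smaller order.

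### 5.3. Dependence on the Norm

Let $\mathcal X=\{x,x'\}$, with an SE kernel such that $k(x,x')=1/2$. Take $\sigma=1$, zero noise, $n_0=1$, $x_1=x$ and $f=2b\,k_{x'}$. Then $f(x)=b$ and $f(x')=\|f\|_k=2b$. After $n$ evaluations at $x$,
$$\sigma_n^2(x)=\frac1{n+1},\quad\sigma_n^2(x')\ge\frac34,\quad z_{n+1}(x)=\frac b{\sqrt{n+1}},\quad z_{n+1}(x')\ge\frac{b(n+2)}{2(n+1)}.$$
Thus $z_{n+1}(x')^2-z_{n+1}(x)^2\ge b^2/16$. By Lemma 1, $x'$ is not selected while $\log(n+2)<b^2/16$. During this time the acquisition value is at least $(n+1)^{-1/2}\tau(-b)$, which exceeds $e^{-b^2}$ for large $b$.

With $\kappa=e^{-b^2}$ and $T=\lfloor e^{b^2/16}\rfloor-2$, we get $R_T=bT$ and $\sum_{t\le T}\sigma_{t-1}^2(x^*)\ge3T/4$. On the other hand $\gamma_T\le\log(1+T)$, so the right side of (3) is at most $\sqrt T$ times a polynomial in $b$. Hence (3) fails for large $b$. By continuity, it also fails under sufficiently small bounded noise. The example also shows that a constant in (5) that is valid at all noise levels must grow at least exponentially in $B^2$.

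## 6. Conclusion

We have proved a regret bound for EI over the best-observed value that contains no confidence width and is tight in general. We have also determined the asymptotic regret and stopping time exactly. At a fixed positive noise level, the threshold keeps the total regret small by ending the run early, while the regret per evaluation does not vanish.

Two cases remain open, both for Matérn kernels with $\nu\le d/2$ and $f\in\mathcal H_k$. There we have proved neither the exact asymptotics nor that the constant in Theorem 2 is uniform in the noise level.

## Appendix A. Proof of Proposition 6

We regard $c(x)$ as the cost of an evaluation. Put $b_t=\sum_{i\le t}c(x_i)\asymp t$ and $g_t=\log\det V_t$. The sequence $v_t$ is nonincreasing, so (4) and (11) give $v_t=O(\gamma_t/t)\to0$. Consequently
$$g_{t+1}-g_t\sim(b_{t+1}-b_t)\,v_t.\tag{14}$$

Condition (11) is an approximate, weighted form of Wynn's (1970) algorithm for D-optimal design. The first proof below uses the duality of Kiefer and Wolfowitz (1960). Convergence of exactly optimal polynomial designs to the equilibrium measure is known (Bloom et al., 2010), and we give a direct argument for our sequential designs. The second proof uses the equivalent-kernel idea of Silverman (1984) and a spectral bound on the information gain in the style of Seeger et al. (2008).

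### A.1. The Squared Exponential Kernel

Rescale the domain to $[-1,1]^d$, so that $k(x,y)=e^{-\theta|x-y|^2/2}$ for some $\theta>0$. Let $E(x)=e^{-\theta|x|^2/2}$. The functions $E(x)\theta^{|j|/2}x^j/\sqrt{j!}$, indexed by multi-indices $j$, form an orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006).

Let $\mathcal P_m$ be the span of those with $|j|\le m$. Its dimension is $d_m=\binom{m+d}d$. For $m\ge1$,
$$\operatorname{dist}(k_x,\mathcal P_m)^2\le C^m/m!,\qquad\|g\|_k^2\le C^mm!\,\|g\|_\infty^2\quad(g\in\mathcal P_m).\tag{15}$$
The first bound is a tail of the exponential series. For the second, use $j!\le m!$ and the fact that a polynomial of degree at most $m$, bounded by $1$ on the cube, has coefficients at most $C^m$. This fact follows from its Chebyshev expansion.

Fix $\eta\in(0,1)$ and let $m_\pm(t)=\lfloor(1\pm\eta)\log t/\log\log t\rfloor$. Then
$$m_\pm!=t^{1\pm\eta+o(1)},\qquad C^{m_\pm}=t^{o(1)},\qquad d_{m_\pm}\sim(1\pm\eta)^dN(t).$$

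*Step 1: the effective dimension of any design.* For a finite measure $\zeta$ on the cube, put $A_\zeta=\sigma^{-2}\int k_x\otimes k_x\,\zeta(dx)$. Define
$$G(b)=\sup\Big\{\log\det(I+A_\zeta):\int c\,d\zeta\le b\Big\}.$$
The operator $A_\zeta(I+A_\zeta)^{-1}$ is at most $I$ and at most $A_\zeta$. If $\int c\,d\zeta\le b$, splitting its trace over $\mathcal P_m$ and $\mathcal P_m^\perp$ bounds the trace by $d_m+bC^m/m!$. Take $m=m_+(b)$. Since $\eta$ is arbitrary, the trace is at most $(1+o(1))N(b)$, uniformly in $\zeta$.

The derivative of $\log\det(I+rA_\zeta)$ with respect to $\log r$ is this trace for the measure $r\zeta$. Integrating over $r\in[b'/b,1]$ gives, uniformly in $0<b'\le b$,
$$G(b)-G(b')\le(1+o(1))\,N(b)\log(b/b').\tag{16}$$

*Step 2: the effective dimension of our design.* Let $m=m_-(t)$. We have $v_t\le t^{-1+o(1)}$, so (1) and (15) give
$$\|g\|_k^2\le t^{-\eta+o(1)}\|g\|_t^2\qquad(g\in\mathcal P_m).\tag{17}$$
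By the min–max principle, the $d_m$-th largest eigenvalue of $V_t$ tends to infinity. Since $\eta$ is arbitrary, $\operatorname{tr}(I-V_t^{-1})\ge(1-o(1))N(t)$.

*Step 3: $b_tv_t\sim N(t)$.* Let $h_t=G(b_t)-g_t\ge0$. If $\int c\,d\zeta\le b_t$, concavity of $\log\det$ gives
$$\log\det(I+A_\zeta)\le g_t+\operatorname{tr}(V_t^{-1}A_\zeta)-\operatorname{tr}(I-V_t^{-1}).$$
Here $\operatorname{tr}(V_t^{-1}A_\zeta)=\sigma^{-2}\int\sigma_t^2\,d\zeta\le b_tv_t$. By Step 2,
$$b_tv_t\ge h_t+(1-o(1))N(t).\tag{18}$$
Put $\eta_t=(b_{t+1}-b_t)/b_t\asymp1/t$. Since $N(b_t)\sim N(t)$, combining (14), (16) and (18) gives
$$h_{t+1}\le(1-\eta_t/2)h_t+\eta_t\,o(N(t)).$$
The function $N$ is eventually increasing. So for every $\epsilon>0$, the sequence $(h_t-\epsilon N(t))_+$ is eventually nonincreasing. As $N(t)\to\infty$, this gives $h_t=o(N(t))$.

Now let $t'=\lfloor(1-\epsilon)t\rfloor$. By (14), monotonicity of $v_t$, and (16),
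$$(1-o(1))(b_t-b_{t'})v_t\le g_t-g_{t'}\le G(b_t)-G(b_{t'})+h_{t'}\le N(t)\Big(\frac{b_t-b_{t'}}{b_{t'}}+o(1)\Big).$$
Thus $\limsup b_tv_t/N(t)\le\limsup b_t/b_{t'}\le1+O(\epsilon)$. Together with (18), this proves the claim.

*Step 4: the limiting distribution.* Let $\zeta_t=b_t^{-1}\sum_{i\le t}c(x_i)\delta_{x_i}$, a probability measure. Put $F=E^2/c$ and $m=m_-(t)$. For a polynomial $P$ of degree at most $m$, apply (1), (17) and Step 3 to $g=EP$. Uniformly in $P$ and $x$,
$$F(x)P(x)^2\le(1+o(1))\,N(t)\int FP^2\,d\zeta_t.\tag{19}$$

Let $\chi_j$ be the product Chebyshev polynomials, orthonormal for $\Pi$. Their univariate factors are $1$ and $\sqrt2\cos(n\vartheta)$ at the point $\cos\vartheta$. Put $\Gamma_m(x,y)=\sum_{|j|\le m}\chi_j(x)\chi_j(y)$. We need three facts.

(a) $\int\Gamma_m(x,y)^2\,\Pi(dx)=\Gamma_m(y,y)\le2^dd_m$, by orthonormality.

(b) $\Gamma_m(y,y)/d_m\to1$ uniformly on compact subsets of the open cube. Indeed, with $y^{(i)}=\cos\vartheta_i$,
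$$\Gamma_m(y,y)=\sum_{|j|\le m}\prod_i(1+\cos2j_i\vartheta_i)+O(m^{d-1}).$$
Expand the product. Any term containing $\cos2j_i\vartheta_i$ contributes $O(m^{d-1})$, as one sees by summing over $j_i$ first.

(c) $\int|x-y|^2\Gamma_m(x,y)^2\,\Pi(dx)=O(m^{d-1})$ uniformly in $y$. Indeed, the coefficient of $\chi_j$ in $(x^{(i)}-y^{(i)})\Gamma_m(x,y)$ is the value at $y$ of the projection of $(x^{(i)}-y^{(i)})\chi_j(x)$ onto polynomials of degree at most $m$. It vanishes unless $|j|\in\{m,m+1\}$, and it is bounded by the three-term recurrence. Parseval's identity gives the claim.

Let $\varphi\ge0$ be continuous with compact support in the open cube. In (19), take $P=\Gamma_m(x,\cdot)$, multiply by $\varphi(x)/F(x)$ and integrate against $\Pi(dx)$. By (b), the left side becomes $d_m^2(\int\varphi\,d\Pi+o(1))$. By (a), (b), (c) and uniform continuity of $\varphi/F$,
$$\int\frac{\varphi(x)}{F(x)}\Gamma_m(x,y)^2\,\Pi(dx)=d_m\Big(\frac{\varphi(y)}{F(y)}+o(1)\Big)$$
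uniformly in $y$. The right side therefore becomes $N(t)\,d_m(\int\varphi\,d\zeta_t+o(1))$. Hence
$$\liminf_t\int\varphi\,d\zeta_t\ge(1-\eta)^d\int\varphi\,d\Pi.$$

Let $\eta\downarrow0$. Since $\Pi$ gives the open cube mass one, the portmanteau theorem gives $\zeta_t\to\Pi$. It follows that $t/b_t=\int c^{-1}d\zeta_t\to M$, that the empirical measure converges to $c^{-1}\Pi/M$, and that $v_t\sim MN(t)/t$. ∎

### A.2. The Matérn Kernel

Put $q=d/(2\nu+d)=1-2/p$, $K'=K\sigma^{-2q}$ and $J=\int_{\mathcal X}c^{1-p/2}dx$. Radial integration by parts gives
$$(2\pi)^{-d}\int\log(1+S_0|\omega|^{-2\nu-d})\,d\omega=K/q.$$

*Step 1: an upper bound on information.* For a cube $Q$ and any $n$ points in it, we show that
$$\log\det(I+\sigma^{-2}\mathbf K_n)\le(1+o(1))\,(K'/q)\,|Q|^{1-q}n^q\qquad(n\to\infty),\tag{20}$$
uniformly in the points. This step does not use (11), and it proves $\gamma_n=O(n^q)$.

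View $k$ as a function of $x-y$. Let $P$ exceed the side of $Q$, and put $k_P(u)=\sum_{j\in\mathbb Z^d}k(u+Pj)$. By Poisson summation, its Fourier coefficients are $P^{-d}S(2\pi j/P)$.

Away from the origin, $k$ is smooth with exponentially decaying derivatives. So $k-k_P$ is smooth on $(-P,P)^d$. Multiply it by a smooth even cutoff supported there and equal to $1$ on $Q-Q$. The product has a Fourier series of period $2P$ with real, rapidly decaying coefficients $a_j$.

On $Q-Q$ we therefore have $k(u)=\sum_l\lambda_le^{i\omega_l\cdot u}$, where $(\lambda_l)$ lists both families of coefficients. Replacing $\lambda_l$ by $|\lambda_l|$ increases the Gram matrix in the semidefinite order. The identity $\det(I+\Psi\Psi^*)=\det(I+\Psi^*\Psi)$ and Hadamard's inequality then give
$$\log\det(I+\sigma^{-2}\mathbf K_n)\le\sum_j\log\Big(1+\frac{nS(2\pi j/P)}{\sigma^2P^d}\Big)+\sum_j\log\Big(1+\frac{n|a_j|}{\sigma^2}\Big).$$
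The second sum is $O(n^{q/2})$, since $\sum|a_j|^{q/2}<\infty$. In the first, the term $j=0$ is $O(\log n)$. For $j\ne0$, use $S(\omega)\le S_0|\omega|^{-2\nu-d}$. This gives a Riemann sum of an integrable, radially decreasing function, asymptotic to $(K'/q)P^{d(1-q)}n^q$. Letting $P$ decrease to the side of $Q$ proves (20).

Now partition $\mathcal X$ into finitely many small cubes $Q$, containing $n_Q$ of the first $t$ points, and let $c_Q=\inf_Qc$. By Fischer's inequality, $g_t$ is at most the sum of the log determinants of the cubes. By Hölder's inequality,
$$\sum_Q|Q|^{1-q}n_Q^q\le\Big(\sum_Q|Q|\,c_Q^{1-p/2}\Big)^{1-q}b_t^q.$$
Applying (20) and then refining the partition gives
$$g_t\le(1+o(1))\,(K'/q)\,J^{1-q}b_t^q.\tag{21}$$

*Step 2: a lower bound on local counts.* Let $Q\subset\mathcal X$ be an open cube containing $n$ of the first $t$ points, and put $\bar c=\sup_Qc$. Fix a real $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$, and let $\psi_{x,h}=\psi((\cdot-x)/h)$. The Fourier formula for the RKHS norm gives, as $h\to0$ and uniformly in $x$,
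$$\|\psi_{x,h}\|_k^2\le(1+o(1))\,h^{-2\nu}\mathcal E(\psi),\qquad\mathcal E(\psi)=\frac1{(2\pi)^dS_0}\int|\omega|^{2\nu+d}|\hat\psi(\omega)|^2d\omega.$$
By (1), $(\sigma^2\bar c\,v_t)^{-1}\le\|\psi_{x,h}\|_t^2$ for $x\in Q$. Applying this to one fixed function supported in $Q$ shows that $n\to\infty$, because $v_t\to0$.

Put $r=n/(\sigma^2|Q|)$ and $h=r^{-1/(2\nu+d)}$. Average the same inequality over those $x$ for which $\psi_{x,h}$ is supported in $Q$. They form a set of volume $(1-o(1))|Q|$. Each evaluated point in $Q$ contributes at most $\sigma^{-2}h^d\|\psi\|_2^2$ to the integral, and the other points contribute nothing. Hence
$$\frac1{\sigma^2\bar c\,v_t}\le(1+o(1))\,r^{1-q}\big(\mathcal E(\psi)+\|\psi\|_2^2\big).$$

The infimum of the last factor over $\psi$ is $1/K$. Indeed, by Cauchy–Schwarz this is its minimum on the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ subject to $\psi(0)=1$. It is attained at $\hat\psi=K^{-1}(1+|\omega|^{2\nu+d}/S_0)^{-1}$, and $C_c^\infty$ is dense in that space.

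With $\ell_t=(K'/v_t)^{p/2}$, we conclude that $n\ge(1-o(1))|Q|\,\bar c^{-p/2}\ell_t$. Summing over fine partitions gives, for every continuous $\varphi\ge0$,
$$\liminf_t\frac1{\ell_t}\sum_{i\le t}\varphi(x_i)\ge\int\varphi\,c^{-p/2}dx.\tag{22}$$

*Step 3: the two bounds match.* Taking $\varphi=c$ in (22) gives $v_t\ge(1-o(1))K'J^{1-q}b_t^{q-1}$. Define the nonincreasing function $v(b)=v_t$ for $b\in[b_t,b_{t+1})$. By (14), $\int_0^{b_t}v\sim g_t$. The lower bound just obtained and (21) therefore give
$$\int_0^bv\sim(K'/q)\,J^{1-q}b^q.$$

The monotone density theorem (Bingham et al., 1987, Theorem 1.7.2) states that if $v$ is monotone and $\int_0^bv\sim Cb^q$, then $v(b)\sim qCb^{q-1}$. Thus $v_t\sim K'J^{1-q}b_t^{q-1}$, that is, $b_t\sim J\ell_t$. So for $\varphi=c$, the limit in (22) exists and equality holds.

For any continuous $\varphi\ge0$, apply (22) to $\varphi$ and to $Cc-\varphi$, with $C$ large enough to make the latter nonnegative. This gives
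$$\frac1{\ell_t}\sum_{i\le t}\varphi(x_i)\to\int\varphi\,c^{-p/2}dx.$$
The choice $\varphi=1$ gives $t\sim M\ell_t$. Both the limiting distribution and $\sigma^2v_t\sim K(\sigma^2M/t)^{2/p}$ follow. ∎
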